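# How Much Information Can $f$-MICL Reach? A Trichotomy for the $f$-Gaussian Similarity

Claude

*Autonomous unpublished manuscript*

## Abstract

The $f$-MICL objective is a lower bound on the $f$-mutual information between two augmented views. Its $f$-Gaussian similarity is derived by assuming that the joint feature density is a Gaussian kernel. We ask what fraction of the information the objective can reach without this assumption, given an arbitrary shared encoder of arbitrary dimension. All divergences use the same family of kernels, yet the worst-case fraction depends sharply on $f$. For the Vincze–Le Cam divergence it is one. For the Kullback–Leibler, squared Hellinger, Pearson and Tsallis divergences, and for population InfoNCE, it is zero. The Jensen–Shannon divergence is the critical case, with a fraction between $1-\log_2\frac{1+\sqrt5}{2}\approx0.3058$ and $\frac34\log_2\frac43\approx0.3113$. When its negative term has weight $\alpha$, we find the exact fraction for infinitely many $\alpha$ and show that it is asymptotic to $(\log\alpha)/\alpha$. We also determine the order of the dimension and temperature that losslessness requires.

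## 1 Introduction

Many contrastive objectives are variational lower bounds on a measure of dependence between two views of a sample. Lu et al. (2023) built such an objective, $f$-MICL, for a general $f$-divergence. The bound is tight when the similarity equals $f'(r)$, where $r$ is the density ratio of positive pairs to independent pairs. To implement it, they assumed a Gaussian kernel form for the joint feature density, and obtained the $f$-Gaussian similarity $f'\circ G_\sigma$. They left open how to choose $f$ on theoretical grounds.

The assumption is restrictive. With a shared encoder, $\log G_\sigma$ is a constant plus a positive semidefinite (PSD) kernel. For augmented views the ratio $r$ is PSD (Johnson et al., 2023), but its logarithm need not have this form. This raises two questions:

*(1) Without the Gaussian assumption, how much of the $f$-mutual information can $f$-MICL be guaranteed to reach?*

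*(2) The kernels available to the encoder do not depend on $f$. Can the choice of $f$ still change the answer?*

Both answers are governed by how fast the penalty $f^*\circ f'(u)$ on a negative pair grows compared with $\log u$. Our contributions are as follows.

- If the penalty grows more slowly than $\log u$, then $f$-MICL reaches all of the information. If it grows like $\log u$, it reaches a constant fraction. If it grows like a power of $u$, no fraction is guaranteed.
- For the Jensen–Shannon divergence, that is, the sigmoid loss, we locate the constant to within 2%. We find it exactly for infinitely many weights on the negative term.
- We exhibit data with arbitrarily large mutual information on which population InfoNCE is nearly zero for every encoder, while the Jensen–Shannon objective is nearly at its maximum.
- We show that a lossless objective must be nonconcave. For Vincze–Le Cam, accuracy $\varepsilon$ on piecewise constant ratios that violate the Gaussian form costs dimension and inverse temperature of order exactly $1/\varepsilon$.

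## 2 The Efficiency of an $f$-Divergence

**Data.** An *augmentation model* on a standard Borel space $\mathcal X$ is a distribution
$$p_+=\int\nu_z\otimes\nu_z\,\pi(dz).$$
Here $z$ is a sample, and its two views are drawn independently from $\nu_z$. We always assume that the marginal $p_d$ has no atoms. We write $p_\times=p_d\otimes p_d$, and use $\mathbb E_+$ and $\mathbb E_\times$ for the two expectations.

**Divergences.** Throughout, $f$ is finite and continuous on $[0,\infty)$ and $C^3$ on $(0,\infty)$, with $f''>0$ and $f(1)=0$. Adding a multiple of $u-1$ changes neither the information nor the objective, so we take $f'(1)=0$. If $p_+$ has density $r$ with respect to $p_\times$, plus a singular part of mass $\omega$, the $f$-mutual information is
$$I_f=\mathbb E_\times f(r)+\omega f'(\infty).$$

**Objective.** For a measurable encoder $g:\mathcal X\to\mathbb S^{d-1}$, write $x^g=g(x)$. With $G_\sigma(t)=\mu e^{-t/(2\sigma^2)}$, we call
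$$s(x,y)=\log G_\sigma(\|x^g-y^g\|^2)=\log\mu-\sigma^{-2}+\sigma^{-2}\,x^g\cdot y^g \tag{1}$$
a *Gaussian score*. Let $f^*$ be the convex conjugate of $f$, and put
$$a(s)=f'(e^s)=\int_1^{e^s}f''(v)\,dv,\qquad b(s)=f^*\circ f'(e^s)=\int_1^{e^s}vf''(v)\,dv .$$
The $f$-MICL objective is
$$L_f(s)=\mathbb E_+a(s)-\mathbb E_\times b(s).$$
It is also the expectation of the minibatch objective at every batch size. We will often use
$$\ell_u(s):=ua(s)-b(s)=\int_1^{e^s}(u-v)f''(v)\,dv. \tag{2}$$
This function increases for $s<\log u$, decreases for $s>\log u$, and has supremum $f(u)$. Hence $L_f\le I_f$ (Nguyen et al., 2010). We call the objective *concave* if $a$ is concave and $b$ is convex.

**Definition 1 (efficiency).** Let $J_f$ be the supremum of $L_f$ over all $d$, $g$, $\mu$ and $\sigma$. The *efficiency* of $f$ is
$$\operatorname{eff}(f)=\inf J_f/I_f,$$
where the infimum is over augmentation models with $0<I_f<\infty$.

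The relevant growth rate is
$$\kappa_f=\liminf_{s\to\infty}\frac{b(s)}{s}.$$
Table 1 gives our results for the six divergences in the main table of Lu et al. (2023).

**Table 1.** Efficiency of common divergences.

| Divergence | $f^*\circ f'(u)$ | $\kappa_f$ | Concave | $\operatorname{eff}(f)$ |
|---|---|---|---|---|
| Vincze–Le Cam (VLC) | $4u^2/(1+u)^2-1$ | $0$ | no | $1$ |
| Jensen–Shannon (JS) | $\log\frac{1+u}{2}$ | $1$ | yes | in $[0.3057,\,0.3113]$ |
| Squared Hellinger | $\sqrt u-1$ | $\infty$ | yes | $0$ |
| Kullback–Leibler (KL) | $u-1$ | $\infty$ | yes | $0$ |
| Pearson $\chi^2$ | $u^2-1$ | $\infty$ | no | $0$ |
| Tsallis, order $\beta>1$ | $u^\beta-1$ | $\infty$ | no | $0$ |

The VLC entry is computed from $f(u)=(u-1)^2/(u+1)$ and corrects the entry $3-4/(u+1)$ printed in that paper. Up to an affine change, VLC-MICL is the squared loss applied to the sigmoid of $s$.

Lu et al. also put a weight $\alpha>0$ on the negative term. They show that this amounts to replacing $f$ by $\alpha f(u/\alpha)$, up to affine terms and a rescaling of $\mu$. Weighting multiplies $\kappa_f$ by $\alpha$ and preserves each of the three regimes below.

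## 3 A Trichotomy for $f$-MICL

Proofs not given in this section are in the appendix.

### 3.1 When information is guaranteed

Any symmetric matrix becomes PSD when its diagonal is raised enough. An encoder can raise the diagonal by splitting the data into many small pieces, so that few negative pairs fall in the same piece. With $n$ pieces, it needs a score of order $n$ on a set of pairs of mass $1/n$. The cost is of order $b(n)/n$, which explains the role of $\kappa_f$.

For a partition of $\mathcal X$ into cells $X_1,\dots,X_m$ of positive mass, write
$$p_i=p_d(X_i),\qquad r_{ij}=\frac{p_+(X_i\times X_j)}{p_ip_j}.$$

**Lemma 2 (diagonal shift).** *Let $p_+$ be any symmetric distribution with atomless marginal, and let $\kappa_f<\infty$. For every symmetric $m\times m$ matrix $S$ and every PSD matrix $K$,*
$$J_f\ \ge\ \sum_{i,j}p_ip_j\Big(\ell_{r_{ij}}(S_{ij})-\kappa_f|S_{ij}-K_{ij}|\Big).$$

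**Theorem 3 (guarantees).**

1. *If $\kappa_f=0$, then $J_f=I_f$ for every symmetric $p_+$ with atomless marginal.*
2. *If $\kappa_f<\infty$, then $\operatorname{eff}(f)>0$.*

In the first case, the identity $G_\sigma=r$ does not have to be assumed. Maximizing the objective produces it in the limit.

**Corollary 4.** *Suppose that $\kappa_f=0$, $p_+\ll p_\times$ and $I_f<\infty$. Along every sequence of Gaussian scores with $L_f\to J_f$, we have $G_\sigma(\|x^g-y^g\|^2)\to r(x,y)$ in $p_\times$-probability.*

*Proof.* By Theorem 3 and (2),
$$J_f-L_f(s)=\mathbb E_\times\int_r^{e^s}(v-r)f''(v)\,dv.$$
The inner integral is nonnegative, so every subsequence has a further subsequence along which it tends to zero almost surely. Since $f''>0$, this forces $e^s\to r$. ∎

### 3.2 The critical case: Jensen–Shannon

Let $f_\alpha$ be the JS generator with weight $\alpha$, so that $f_\alpha''(u)=\alpha/(u(\alpha+u))$. Then
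$$a(s)=\log\frac{(1+\alpha)e^s}{\alpha+e^s},\qquad b(s)=\alpha\log\frac{\alpha+e^s}{1+\alpha}.$$
This is the logistic loss of noise-contrastive estimation with $\alpha$ negatives per positive (Gutmann & Hyvärinen, 2012). Put
$$A=f_\alpha'(\infty)=\log(1+\alpha),\qquad F=f_\alpha(0)=\alpha\log(1+1/\alpha).$$
Define $t_\alpha\in(0,A/\alpha)$ and $\theta_\alpha$ by
$$\theta_\alpha=1-\frac{\alpha t_\alpha}{A}=\frac{-b(-t_\alpha)}{F}. \tag{3}$$
The solution is unique, because the middle expression decreases from 1 to 0 while the right one increases from 0. Let $\mathrm{kl}$ denote the KL divergence between Bernoulli laws.

**Theorem 5 (efficiency of JS).** *For every $\alpha>0$ and every integer $k\ge2$,*
$$\theta_\alpha\ \le\ \operatorname{eff}(f_\alpha)\ \le\ \frac{A+k\alpha\,\mathrm{kl}\big(\frac1k\,\big\|\,\frac1{1+\alpha}\big)}{A+kF}. \tag{4}$$
*The two bounds coincide when $1+\alpha e^{t_\alpha}=k$, and for each $k\geq 2$ this holds for some $\alpha$. As $\alpha\to\infty$, $\operatorname{eff}(f_\alpha)\sim(\log\alpha)/\alpha$. For the unweighted divergence,*
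$$1-\log_2\frac{1+\sqrt5}{2}\ \le\ \operatorname{eff}(f_1)\ \le\ \frac34\log_2\frac43 .$$

The lower bound comes from the score $t_\alpha(r-1)$, which is PSD. This score is much too large where $r$ is large, but the JS penalty charges only linearly for the excess. The upper bound comes from a model in which a sample is a Latin hypercube design and a view is one of its points.

At $\alpha=40$, the weight in the vision experiments of Lu et al., both bounds round to $0.0809$ (take $k=45$).

### 3.3 When nothing is guaranteed

**Theorem 6 (zero efficiency).** *We have $\operatorname{eff}(f)=0$ in each of the following cases.*

1. *There are $\delta>0$ and $M\ge1$ such that $u^\delta\le f^*\circ f'(u)\le u^M$ for all large $u$.*
2. *The objective is concave and $\kappa_f=\infty$.*

Thus **a concave objective has positive efficiency if and only if $\kappa_f<\infty$.** Without concavity, suppose that $f''(u)\sim cu^{\beta-2}$ as $u\to\infty$. Then the efficiency is one for $\beta<0$, positive for $\beta=0$, and zero for $\beta>0$.

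For KL the failure is not only relative. Recall the population InfoNCE objective
$$L_{\rm InfoNCE}(s)=\mathbb E_+s-\mathbb E_{x\sim p_d}\log\mathbb E_{y\sim p_d}e^{s(x,y)}.$$
Recall also that the JS information never exceeds $2\log2$.

**Theorem 7 (separation from InfoNCE).** *For every $\varepsilon>0$ there is an augmentation model with $1/\varepsilon\le I_{\rm KL}<\infty$ on which*
$$J_{\rm KL}\le\varepsilon,\qquad \sup_sL_{\rm InfoNCE}(s)\le\varepsilon,\qquad J_{\rm JS}\ge2\log2-\varepsilon .$$
*The supremum is over all Gaussian scores, and so covers cosine similarity at every temperature.*

### 3.4 The price of losslessness

Suppose that $r$ is constant and positive on each block $X_i\times X_j$ of a finite partition. Call the model *non-Euclidean* if $\sum_{i,j}\zeta_i\zeta_j\log r_{ij}<0$ for some vector $\zeta$ with $\sum_i\zeta_i=0$.

Three cells suffice. Give them masses $(\frac14,\frac12,\frac14)$, let $v=(1,0,-1)$, and take two equally likely samples whose views have densities $1\pm v/2$ with respect to $p_d$. Then $r_{ij}=1+v_iv_j/4$, and $\zeta=(1,-2,1)$ gives $2\log\frac{15}{16}<0$.

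**Theorem 8 (cost of accuracy).** *Fix $f$ and a non-Euclidean model.*

1. *If the objective is concave, then $J_f<I_f$.*
2. *There is $c>0$ such that, for all small $\varepsilon$, every Gaussian score with $L_f\ge I_f-\varepsilon$ has $d\ge c/\varepsilon$ and $\sigma^{-2}\ge c/\varepsilon$.*
3. *If $b$ is bounded, as for VLC, then accuracy $\varepsilon$ is attained with $d=O(1/\varepsilon)$ and $\sigma^{-2}=O(1/\varepsilon)$.*

## 4 Related Work

**Expressivity of contrastive objectives.** With two separate encoders, inner-product scores are universal (Stuart & Wolf, 2026). For a shared encoder, Johnson et al. (2023) observe that $r$ is a PSD kernel, and caution that a given parameterization may fail to represent it. The spectral loss of HaoChen et al. (2021) fits $r$ by an unnormalized inner product and so avoids the obstruction. Theorem 6 shows that the same $\chi^2$ objective has no guarantee under the Gaussian similarity. Ray et al. (2026) note that $\log r$ can be indefinite, and study how the divergence weights a low-rank approximation near an exact fit. We allow any rank and bound the loss when no exact fit exists. To our knowledge, worst-case guarantees of this kind, and their dependence on $f$, have not appeared before.

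**Indefinite similarities.** The link between Euclidean distances and conditionally PSD kernels is due to Schoenberg (1938). Okuno et al. (2019) show that shifted inner products approximate such kernels. Davison & Austern (2023) show that network embeddings restricted to PSD kernels can lose information, and recommend indefinite inner products. Theorem 3 shows that a change of loss can remove the obstruction while the similarity stays Euclidean. Raising the diagonal is a classical device in multidimensional scaling (Lingoes, 1971; Roth et al., 2003). Lemma 2 computes its cost in a population objective, where the diagonal cannot be discarded.

**Choice of divergence.** Poole et al. (2019) and McAllester & Stratos (2020) study limits of variational bounds that arise from finite samples. The gaps here persist with infinite data. Uehara et al. (2018) single out a JS-type objective by asymptotic variance in well-specified models. Lin & Mei (2025) relate the excess risk of $f$-contrastive losses to approximate sufficiency of the encoder.

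## 5 Conclusion

The fraction of the $f$-mutual information that $f$-MICL can be guaranteed to reach is controlled by the growth of $f^*\circ f'$. Among the six divergences in Table 1, only VLC is lossless, and JS is the only other one with a positive guarantee. This gives one theoretical criterion for choosing $f$.

**Limitations and future work.** Our results concern the value of the objective and the recovery of $r$. They do not imply better downstream accuracy (see Tschannen et al., 2020). The lower bounds use atomless data, unrestricted encoders and a tunable temperature. We have not determined $\operatorname{eff}(f_1)$ exactly, and we conjecture that it equals $\frac34\log_2\frac43$. Nonconcave objectives with $\kappa_f=\infty$ are classified only under polynomial growth. Theorem 7 does not cover finite-batch InfoNCE with the positive pair in the denominator.

## Appendix A: Lower Bounds

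We use the standard fact that an $f$-divergence is the limit of its restrictions to an increasing, generating sequence of $\sigma$-fields (Liese & Vajda, 2006). Applied to products of finite partitions, it gives
$$I_f=\sup_{\text{partitions}}\ \sum_{i,j}p_ip_jf(r_{ij}). \tag{5}$$
For an augmentation model, the matrix $(r_{ij}-1)$ is PSD, since it is the covariance matrix of the random vector $(\nu_z(X_i)/p_i)_i$.

### A.1 Proof of Lemma 2

Fix $\eta>0$ and put $w_i=\eta+\sum_jp_j|S_{ij}-K_{ij}|$. For large $T$, split $X_i$ into
$$n_i=\lfloor(T-S_{ii})p_i/w_i\rfloor$$
pieces of equal mass. Define a matrix $R$ indexed by the pieces. Set $R_{uu}=T$, and set $R_{uv}=S_{ij}$ for distinct pieces $u\subset X_i$ and $v\subset X_j$.

For a vector $\xi$, let $\zeta_i=\sum_{u\subset X_i}\xi_u$. By Cauchy–Schwarz,
$$\xi^\top R\xi=\zeta^\top S\zeta+\sum_i(T-S_{ii})\sum_{u\subset X_i}\xi_u^2\ \ge\ \zeta^\top(S-K)\zeta+\sum_i\frac{w_i}{p_i}\zeta_i^2 .$$
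The right side is nonnegative because $2|\zeta_i\zeta_j|\le\zeta_i^2p_j/p_i+\zeta_j^2p_i/p_j$. So $R/T$ is the Gram matrix of unit vectors in dimension $d=\sum_in_i$. Map each piece to its vector, and take $\sigma^{-2}=\log\mu=T$. The resulting Gaussian score is $R$.

This score equals $S_{ij}$ on $X_i\times X_j$, except within a single piece, where it is raised to $T$. Since $a$ is increasing,
$$L_f\ \ge\ \sum_{i,j}p_ip_j\ell_{r_{ij}}(S_{ij})-\sum_i\frac{p_i^2}{n_i}\big(b(T)-b(S_{ii})\big). \tag{6}$$
Let $T\to\infty$ along a sequence with $b(T)/T\to\kappa_f$. The last sum tends to $\kappa_f\sum_ip_iw_i$. Now let $\eta\to0$. ∎

### A.2 Proof of Theorem 3

If $\kappa_f=0$, maximize over $S$ in Lemma 2 and apply (5).

If $0<\kappa_f<\infty$, we take $K_{ij}=t(r_{ij}-1)$ for a small $t>0$. By Lemma 2 and (5), it suffices to find $c>0$ such that for every $u\ge0$ some $s$ satisfies
$$\ell_u(s)-\kappa_f|s-t(u-1)|\ \ge\ cf(u). \tag{7}$$

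By convexity, $f(u)\ge f(2)u/2$ for $u\ge2$. Choose $U\ge2$ such that $\kappa_f\log u\le f(u)/2$ for all $u\ge U$. Then choose $t\le(\log U)/(U-1)<1$ with $\kappa_ft\le f(2)/4$.

For $u\ge U$, take $s=\log u$. The left side of (7) is at least $f(u)-\kappa_f\max\{\log u,tu\}\ge f(u)/2$.

For $u\le U$, take $s=t(u-1)$, which lies between $0$ and $\log u$. By (2), the ratio $\ell_u(s)/f(u)$ is positive and continuous for $u\ne1$. It tends to $2t-t^2>0$ as $u\to1$. It therefore has a positive lower bound on $[0,U]$. ∎

### A.3 The lower bound in Theorem 5

Write $f=f_\alpha$, $t=t_\alpha$ and $\theta=\theta_\alpha$, and note that $t<A/\alpha<1$. Take $S_{ij}=K_{ij}=t(r_{ij}-1)$ in Lemma 2. By (5), it suffices to prove
$$\Phi(u):=\ell_u(t(u-1))-\theta f(u)\ \ge\ 0\qquad\text{for all }u\ge0 .$$

**Case $u<1$.** Put $w=1-u$ and substitute $v=1-wz$ in (2). This gives
$$\frac{\ell_u(-tw)}{f(u)}=P_w([0,z_w]),\qquad z_w=\frac{1-e^{-tw}}{w},$$
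where $P_w$ is the probability measure on $[0,1]$ with density proportional to $(1-z)f''(1-wz)$. By concavity of $1-e^{-tw}$ in $w$, we have $z_w\ge z_1$. The likelihood ratio $dP_1/dP_w$ is proportional to
$$\frac{1-wz}{1-z}\cdot\frac{\alpha+1-wz}{\alpha+1-z},$$
which is nondecreasing in $z$. Hence
$$P_w([0,z_w])\ge P_w([0,z_1])\ge P_1([0,z_1])=\frac{-b(-t)}{F}=\theta .$$

**Case $1<u\le u_1$,** where $u_1>1$ solves $t(u_1-1)=\log u_1$. Here $0<t(u-1)\le\log u$. Since $\ell_u$ is concave and vanishes at $0$,
$$\ell_u(t(u-1))\ge\frac{t(u-1)}{\log u}f(u)\ge tf(u).$$
Moreover $t\ge\theta$, because $-b(-t)\le tb'(0)=t\alpha/(1+\alpha)\le tF$.

**Case $u>u_1$.** Put $s=t(u-1)>\log u$, so that $f'(u)\le a(s)$. We have
$$a(s)=A-\log(1+\alpha e^{-s}),\qquad a'(s)=\frac{\alpha}{\alpha+e^s},\qquad 1-\theta=\frac{\alpha t}{A}.$$
Therefore
$$\Phi'(u)=a(s)+t(u-e^s)a'(s)-\theta f'(u)\ \ge\ \alpha t\left[\frac{\alpha+u}{\alpha+e^s}-\frac{\log(1+\alpha e^{-s})}{A}\right].$$
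The function $(\alpha+v)\log(1+\alpha/v)$ decreases in $v$ and equals $(\alpha+1)A$ at $v=1$. Taking $v=e^s$ shows that the bracket is nonnegative. Thus $\Phi(u)\ge\Phi(u_1)\ge0$. ∎

## Appendix B: Upper Bounds

### B.1 Latin hypercubes

Let $b^*(\gamma)=\sup_s\{\gamma s-b(s)\}$. Since $b\ge-f(0)$, this convex function is finite on $[0,\kappa_f)$.

**Lemma 9.** *Suppose that the objective is concave and $A=f'(\infty)<\infty$. For every integer $k\ge1$ and every $0<\gamma<\kappa_f/k$,*
$$\operatorname{eff}(f)\le\frac{A+kb^*(\gamma)}{A+kf(0)} .$$

*Proof.* Let $\mathcal X=[0,1)^k$, and cut each axis into $m>k$ equal intervals. A sample is a Latin hypercube design (McKay et al., 1979). It consists of $m$ points, assigned to the intervals of each axis by independent uniform permutations and placed independently and uniformly within those intervals. A view is a uniformly chosen point of the design. Thus $p_d$ is uniform.

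Let $N(x,y)$ count the coordinates in which $x$ and $y$ lie in the same interval. The two views coincide with probability $1/m$. Otherwise they are uniform on $\{N=0\}$. So $p_+$ has singular mass $1/m$ and density
$$r=u_m\mathbf 1_{\{N=0\}},\qquad u_m=(1-1/m)^{1-k}=1+O(1/m).$$
Under $p_\times$, the event $N=1$ has probability $k/m+O(m^{-2})$, and $N\ge2$ has probability $O(m^{-2})$. Hence
$$I_f=\frac{A+kf(0)}{m}+O(m^{-2}).$$

For a partition into $m$ cells of equal mass, the kernel $m\mathbf 1_{\{\text{same cell}\}}-1$ is an orthogonal projection in $L^2(p_d)$ that annihilates constants. By (1), it follows that $\mathbb E_\times[(N-k/m)s]\ge0$ for every Gaussian score. Using $a\le A$ on the singular part, we get
$$L_f(s)\le\frac Am+\mathbb E_\times\big[ra(s)-b(s)+\gamma(N-k/m)s\big].$$

On $\{N\ge1\}$ the integrand is at most $b^*(\gamma(N-k/m))$. This is bounded uniformly in $m$, and tends to $b^*(\gamma)$ when $N=1$.

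On $\{N=0\}$ the integrand is a concave function of $s$ that vanishes at $0$. Its derivative is $(u_m-e^s)a'(s)-\gamma k/m$. This derivative changes sign within $O(1/m)$ of $0$ and is $O(1/m)$ there, so the integrand is at most $O(m^{-2})$.

Thus $J_f\le(A+kb^*(\gamma)+o(1))/m$. Let $m\to\infty$. ∎

### B.2 The rest of Theorem 5

For $f_\alpha$ we have $\kappa_f=\alpha$. Also, $b/\alpha$ is the logarithmic moment generating function of a Bernoulli variable with mean $1/(1+\alpha)$. Hence
$$b^*(\gamma)=\alpha\,\mathrm{kl}\Big(\frac\gamma\alpha\,\Big\|\,\frac1{1+\alpha}\Big).$$
Letting $\gamma\uparrow\alpha/k$ in Lemma 9 proves the upper bound in (4).

If $k=1+\alpha e^{t_\alpha}$, then $b'(-t_\alpha)=\alpha/k$. By (3),
$$A+kb^*(\alpha/k)=A-\alpha t_\alpha-kb(-t_\alpha)=\theta_\alpha(A+kF),$$
so the bounds agree. The function $1+\alpha e^{t_\alpha}$ is continuous and lies between $1+\alpha$ and $1+e\alpha$. It therefore takes every integer value $k\ge2$.

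As $\alpha\to\infty$, we have $t_\alpha\to0$ and $F\to1$, and $b'\to1$ uniformly on $[-t_\alpha,0]$. Then (3) gives $\theta_\alpha\sim t_\alpha\sim(\log\alpha)/\alpha$. For $k=\lceil1+\alpha\rceil$, bounding KL by $\chi^2$ shows that the $\mathrm{kl}$ term in (4) is $O(\alpha^{-3})$. The upper bound is then also asymptotic to $(\log\alpha)/\alpha$.

For $\alpha=1$, equation (3) reads $e^{t_1}=1+e^{-t_1}$, so $e^{t_1}$ is the golden ratio. Taking $k=3$ in (4) gives $\frac34\log_2\frac43$. ∎

### B.3 Lines in a finite plane

Let $q$ be prime and $1\le k\le q/2$. Divide $[0,1)$, with the uniform measure $p_d$, into $q^2$ equal cells labelled by $\mathbb F_q^2$. Fix $k$ directions in this plane. Their lines form a net in the sense of Bruck (1963).

Let $N(x,y)$ count the lines of the net that contain both labels, and let $D$ be the event that the labels are equal. Then $N=k$ on $D$, and $N\in\{0,1\}$ off $D$. Under $p_\times$, the event $D$ has probability $q^{-2}$, the event $\{N=1\}\setminus D$ has probability $k(q-1)/q^2$, and $\mathbb E_\times N=k/q$.

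Choose a line of the net uniformly, and draw two independent uniform views from its cells. This is an augmentation model $p_1$ with density $qN/k$.

If $H$ is a constant plus a bounded PSD kernel, then
$$\mathbb E_\times[(qN-k)H]\ \le\ \mathbb E_\times[(q^2\mathbf 1_D-1)H]. \tag{8}$$
Indeed, $qN-k$ is the kernel of a sum of $k$ projections, one for each direction, onto the centered functions of the line through $x$. These projections are mutually orthogonal, because the lines through a uniform point in two different directions are independent. Their sum is therefore dominated by the projection onto all centered functions of the cell, whose kernel is $q^2\mathbf 1_D-1$. Both operators annihilate constants, and (8) follows.

**Proof of Theorem 7.** Take $p_+=p_1$ with $k=\lceil\sqrt q\rceil$. The density is bounded, and is at least $q/k$ on its support. Hence $\log(q/k)\le I_{\rm KL}<\infty$.

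Let $\tilde p$ have density $1-\frac1k+\frac1kq^2\mathbf 1_D$. It has the same marginals as $p_1$. By (8), $\mathbb E_{p_1}s\le\mathbb E_{\tilde p}s$ for every Gaussian score. Both $L_{\rm KL}$ and $L_{\rm InfoNCE}$ equal $\mathbb E_+s$ minus a term that depends only on the marginals, and both are lower bounds on mutual information. So both are at most the mutual information of $\tilde p$. By convexity this is at most $(2\log q)/k$, which tends to zero.

For JS, encode $x$ by the normalized indicator vector of the $k$ lines through it. Then $x^g\cdot y^g=N/k$, so $s=T(N-\frac12)$ is a Gaussian score. Positive pairs have $N\ge1$, and $b$ is 1-Lipschitz. Thus
$$L_{\rm JS}(s)\ge a(T/2)-b(-T/2)-Tk/q .$$
With $T=\log q$, the right side tends to $2\log2$. ∎

For general $f$, put $B=b-a=-\ell_1\ge0$. We have $B'=(e^s-1)a'=(1-e^{-s})b'$. It follows that $|a|+|b|=O(1+B)$ on $\mathbb R$. It also follows that, if $b$ is unbounded, then $B\ge b/3$ for large $s$.

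**Lemma 10.** *Let $h(s)=a'(0)s$, or let $h(s)=a'(0)(e^{\gamma s}-1)/\gamma$ with $\gamma>0$. Suppose that $|h|=O(1+B)$ on $\mathbb R$, and put*
$$\Gamma(q)=\sup_{s\ge0}\{qh(s)-B(s)\}.$$
*There is a constant $C_0$, depending only on $f$ and $h$, such that for all primes $q$ and all $1\le k\le q/2$,*
$$\operatorname{eff}(f)\le C_0\,\frac{q+f(1+k)+\Gamma(q)}{kq}.$$

*Proof.* Near $0$ we have $a-h=O(s^2)$ and $B\sim f''(1)s^2/2$. Away from $0$, the function $B$ has a positive lower bound. Hence there is $C\ge1$ such that
$$|a-h|\le CB,\qquad |h|\le C(1+B)\qquad\text{on }\mathbb R.$$
Put $\tau=1/(2C)$ and consider the density $r=1+\tau(N-k/q)$. It is a mixture of $p_\times$ and $p_1$, and so is an augmentation model. The pairs in $\{N=1\}\setminus D$ give
$$I_f\ge\frac{k}{2q}f(1+\tau/2).$$

For a Gaussian score $s$, the kernel $h(s)$ is a constant plus a bounded PSD kernel. In the exponential case this follows from the Schur product theorem. Since $L_f=\mathbb E_\times[(r-1)a-B]$, inequality (8) yields
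$$L_f(s)\le\mathbb E_\times\big[(r-1)(a-h)-B+\tau(q\mathbf 1_D-1/q)h\big].$$

Off $D$ we have $|r-1|\le\tau$. There the integrand is at most
$$-\frac B2+\frac{1+B}{2q}\le\frac1{2q}.$$

On $D$, put $\rho=r-1\in[0,k/2]$ and $c=\tau(q-1/q)-\rho\in[0,q/2]$. The integrand equals
$$\Big(\rho a-\frac B2\Big)+\Big(ch-\frac B2\Big).$$
The first term is $\frac12\ell_{1+2\rho}(s)\le\frac12f(1+k)$. The second is at most $\frac12\Gamma(q)$, because $h\le0$ for $s\le0$. Hence
$$J_f\le\frac{q+f(1+k)+\Gamma(q)}{2q^2}.$$
Dividing by the lower bound on $I_f$ proves the lemma. ∎

### B.4 Proof of Theorem 6

Since $(f(u)/u)'=b(\log u)/u^2$, we have
$$f'(\infty)=\int_0^\infty b(s)e^{-s}\,ds,\qquad f(u)\le u\,b(\log u)\quad\text{for }u\ge1. \tag{9}$$

**Polynomial growth.** Use the exponential $h$ with $\gamma=\delta/(2M+3)$. Then $|h|^{2M+3}=O(1+B)$, and so $\Gamma(q)=O(q^{1+1/(2M+2)})$. Take $k=\lfloor q^{1/(M+1)}\rfloor$. Then $\Gamma(q)=O(q\sqrt k)$, and $f(1+k)=O(q)$ by (9). Lemma 10 gives $\operatorname{eff}(f)=O(k^{-1/2})$. Let $q\to\infty$.

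**Concave, with $f'(\infty)<\infty$.** As $\kappa_f=\infty$, Lemma 9 applies with $\gamma=b'(0)$ and any $k$. Convexity of $b$ gives $b^*(\gamma)=0$. Let $k\to\infty$.

**Concave, with $f'(\infty)=\infty$.** Use $h(s)=a'(0)s$. Since $a'(0)=b'(0)$, concavity gives $a\le h\le b$. Hence $|h|=O(1+B)$.

By (9), the function $b(s)e^{-s/2}$ is unbounded on $[0,\infty)$. So there are arbitrarily large $T$ at which it is at least $1$ and attains its maximum over $[0,T]$. For such $T$, put
$$Q=\frac{b(T)}{3a'(0)T},\qquad k=\lfloor T^2\rfloor-1.$$
By Bertrand's postulate, choose a prime $q\in[Q/2,Q]$. Since $b(T)\ge e^{T/2}$, we have $k\le q/2$ for large $T$.

For $s\ge T$, convexity gives
$$B(s)\ge\frac{b(s)}3\ge\frac{s\,b(T)}{3T}\ge qh(s).$$
Thus $\Gamma(q)=O(qT)$. By (9) and the choice of $T$,
$$f(1+k)\le T^2b(2\log T)\le T^3e^{-T/2}b(T)=O(q).$$
Lemma 10 gives $\operatorname{eff}(f)=O(1/T)$. Let $T\to\infty$. ∎

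## Appendix C: Proof of Theorem 8

Let $S_{ij}=\log r_{ij}$. Choose a unit vector $\zeta$ with $\sum_i\zeta_i=0$ and $\zeta^\top S\zeta=-\lambda<0$. Constants below depend only on $f$ and the model.

**Part 1.** Let $\bar S_{ij}$ be the $p_\times$-average of a Gaussian score over $X_i\times X_j$. By (1), $\zeta^\top\bar S\zeta\ge0$. Hence some entry of $\bar S-S$ has absolute value at least $\lambda/m$. Jensen's inequality gives
$$L_f\le\sum_{i,j}p_ip_j\ell_{r_{ij}}(\bar S_{ij}).$$
By (2), the right side is below $I_f$ by a fixed positive amount.

**Part 2.** Call a pair in $X_i\times X_j$ *bad* if $|s-S_{ij}|>\lambda/(4m)$. By (2), bad pairs have $p_\times$-measure $O(\varepsilon)$.

Draw $2n$ independent points from each cell. The expected number of bad pairs of sample points is at most $Cn^2\varepsilon$. For $n=\lfloor1/(C\varepsilon)\rfloor$, some outcome therefore has at most $n$ bad pairs. Delete one point from each bad pair, and keep $n$ of the remaining points in each cell.

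With $T=\log\mu$, the score matrix of these $mn$ points is
$$R=TI+S\otimes\mathbf 1\mathbf 1^\top+E,\qquad \|E\|_{\rm op}\le\frac{\lambda n}{4}+\max_i|S_{ii}|\le\frac{\lambda n}{3},$$
provided $\varepsilon$ is small. The unit vector $\xi=\zeta\otimes\mathbf 1/\sqrt n$ has sum zero. By (1),
$$0\le\xi^\top R\xi\le T-\lambda n+\lambda n/3 .$$
Thus $T\ge2\lambda n/3>\|E\|_{\rm op}$, and $TI+E$ is invertible. It follows that $R$ has rank at least $mn-m$. By (1) its rank is at most $d+1$, so $d=\Omega(1/\varepsilon)$.

Finally, an off-diagonal entry of $R$ is bounded above by a constant and is at least $T-2\sigma^{-2}$. Hence $\sigma^{-2}=\Omega(1/\varepsilon)$.

**Part 3.** Use the construction in A.1 with this $S$, with $K=0$ and with $\eta=1$. It has $d=O(T)$ and $\sigma^{-2}=T$. Since $b$ is bounded, (6) gives $I_f-L_f=O(1/T)$. Take $T$ of order $1/\varepsilon$. ∎
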